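# Noncrossing families of intervals and the integrated adjoint inclusion

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Sussmann's maximum principle for flows, the adjoint equation takes the form $\pi(s)\in\pi(t)g_{t,s}$. Here $g_{t,s}$ is a generalized differential of the reference flow map from time $s$ to time $t$, and these sets must obey a composition law. The Clarke generalized Jacobians of Lipschitz flow maps need not obey this law, because they record cancellations between the nonsmoothness at different times. We ask on which intervals $[s,t]$ they can nevertheless be used. For Lipschitz reference vector fields, with endpoint constraints described by a limiting approximating cone, the answer is combinatorial. If no two intervals of a family cross, then a single multiplier of the nonsmooth maximum principle satisfies the integrated inclusion with Clarke Jacobians on all of them. It also satisfies the Goh condition on intervals where the system is control-affine, of class $C^2$, and has a cube as control set. If two of the intervals cross, the conclusion fails for a system in $\mathbb R^3$. The method also applies to reference vector fields that are only continuous in the state but have Lipschitz flow maps. If the Jacobians of these maps lie within $\omega(t-s)$ of the identity, for a concave modulus of continuity $\omega$, we obtain a nowhere vanishing adjoint vector whose modulus of continuity is a constant multiple of $\omega$. Such a flow may have no generalized differential quotients that obey the composition law.**

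## I. Preliminary definitions

We first explain the question, and then collect the definitions needed to answer it. Sussmann [11] proved a maximum principle in which the adjoint vector satisfies $\pi(s)\in\pi(t)g_{t,s}$ for all $s\le t$. The set $g_{t,s}$ is a generalized differential quotient (GDQ) of the reference flow map $\Phi_{t,s}$ at the point $\xi(s)$ of the reference trajectory. The law $g_{t,s}g_{s,r}=g_{t,r}$ is required.

This law disregards cancellations. For example, the flow map of $\dot x=(1-t)|x|$ from time $0$ to time $2$ is the identity, whereas the variational inclusion along $x=0$ produces the whole interval $[1/e,e]$ (cf. [2, Example 3.8] and [7]). The Clarke Jacobian $\partial\Phi_{t,s}$ of the flow map itself does see the cancellation. So we ask: *for which families of intervals $[s,t]$ can one always require that*
$$\pi(s)\in\pi(t)\,\partial\Phi_{t,s}(\xi(s))\ ?\tag{1}$$

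Theorems 6.3 and 7.1 give the answer for Lipschitz reference vector fields. The adjoint conditions of Clarke [3] and Warga [14], and of later versions such as [9], [13] and [1], constrain $\dot\pi$ one instant at a time. As far as we know, the possibility of adding (1) is new even for a single interval.

The main step is Lemma 4.1, in which a perturbed trajectory is compared with an auxiliary broken trajectory that leaves $\xi$ and returns to it exactly. The separation argument that follows is of the classical topological kind (cf. [8], [10]). Artificial variables were used to force an extra condition on a multiplier by Clarke and Vinter [5], who related $\pi(t)$ to the value function.

We write $\mathbb R^n$ and $\mathbb R_n$ for the spaces of column and row vectors, and $\mathbb I$ for the identity. Matrices have the operator norm, and $\Lambda^\delta$ is the closed $\delta$-neighborhood of a set $\Lambda$ of matrices. If $F$ is Lipschitz near $x$, then $\partial F(x)$ is the convex hull of the limits of Jacobians $DF(x_j)$ with $x_j\to x$ (cf. [4]).

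**Noncrossing families.** In a family of intervals, all members are understood to be compact and of positive length. Two intervals ***cross*** if they are $[t_1,t_3]$ and $[t_2,t_4]$ with $t_1<t_2<t_3<t_4$. A family is ***noncrossing*** if no two members cross, that is, if any two members are nested or have disjoint interiors. Examples are the intervals with a given right endpoint, those with a given left endpoint, and the dyadic intervals.

**CCA maps.** Let $D$ be a compact metric space and $Y$ a closed subset of a Euclidean space. A set-valued map $E$ from $D$ to $Y$ is ***Cellina continuously approximable*** (CCA) if its graph is compact and there are continuous maps $E_j:D\to Y$ with the following property:

$(*)$ *if $j_i\to\infty$ and $d_i\to d$, then a subsequence of $E_{j_i}(d_i)$ converges to a point of $E(d)$.*

This is the sequential form of the definition in [11]. It implies that $E$ has nonempty values.

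**Approximating cones.** Let $p\in S\subseteq\mathbb R^d$. A convex cone $K$ is a ***Boltyanskii approximating cone*** to $S$ at $p$ if there is a continuous map $\chi$, from a neighborhood of $0$ in $K$ into $S$, with $\chi(c)=p+c+o(|c|)$. The closure of an increasing union of a sequence of such cones is a ***limiting approximating cone***.

## II. Secant containers

Let $F$ be a continuous $\mathbb R^n$-valued map defined near $\bar x\in\mathbb R^n$, and let $\Lambda$ be a nonempty compact set of $n\times n$ matrices. Following [11], $\Lambda$ is a ***GDQ*** of $F$ at $\bar x$ if for each $\delta>0$ there are a closed ball $B$ centered at $\bar x$ and a CCA map $G$ from $B$ to $\Lambda^\delta$ such that $F(z)-F(\bar x)=L(z-\bar x)$ whenever $L\in G(z)$.

We need a two-point version. It is a relative of Ioffe's strict prederivatives [6] and Warga's derivate containers.

*Definition 2.1:* The set $\Lambda$ is a ***secant container*** of $F$ at $\bar x$ if for each $\delta>0$ there are a closed ball $B$ centered at $\bar x$ and continuous maps $L^j:B\times B\to\Lambda^\delta$ such that
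$$L^j(x,z)(x-z)\to F(x)-F(z)\quad\text{uniformly as } j\to\infty .$$
It is a ***pointed container*** if this holds with $\{\bar x\}\times B$ in place of $B\times B$. ■

*Lemma 2.2:* Every GDQ of $F$ at $\bar x$ is a pointed container. If $F$ is Lipschitz near $\bar x$, then $\partial F(\bar x)$ is a secant container.

*Proof:* For the first statement, let $L^j(\bar x,z)=G_j(z)$, where the $G_j$ approximate $G$. Uniform convergence follows from $(*)$.

For the second, let $\Lambda=\partial F(\bar x)$. Choose $B$ so small that $DF\in\Lambda^\delta$ almost everywhere on the ball of twice its radius. Let $F_j$ be mollifications of $F$ at small scales tending to $0$, and put
$$L^j(x,z)=\int_0^1DF_j(z+\theta(x-z))\,d\theta .$$
This matrix lies in the closed convex set $\Lambda^\delta$, and it sends $x-z$ to $F_j(x)-F_j(z)$. ■

## III. Flows and jumps

Let $a<b$, let $\mathbf T\subseteq[a,b]$ contain $a$ and $b$, and let $\xi:\mathbf T\to\mathbb R^n$. A ***Lipschitz flow along*** $\xi$ is a family of maps $\Phi_{t,s}$, for $s\le t$ in $\mathbf T$, such that

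- $\Phi_{t,s}$ is defined and Lipschitz near $\xi(s)$, and sends $\xi(s)$ to $\xi(t)$;
- $\Phi_{t,t}$ is the identity, and $\Phi_{t,s}\circ\Phi_{s,r}=\Phi_{t,r}$ near $\xi(r)$.

No uniformity in $s,t$ is required. A ***container on*** $[s,t]$ means a container of $\Phi_{t,s}$ at $\xi(s)$. A ***GDQ of the flow*** is a family of GDQs $g_{t,s}$ of $\Phi_{t,s}$ at $\xi(s)$ with $g_{t,t}=\{\mathbb I\}$ and $g_{t,s}g_{s,r}=g_{t,r}$.

**Broken trajectories.** A ***jump*** is a pair $(\tau,w)\in\mathbf T\times\mathbb R^n$. Let $W$ be a finite list of jumps $(\tau_i,w_i)$, $i=1,\dots,m$. Let $a=t_0<\dots<t_N=b$ be a grid in $\mathbf T$ containing the $\tau_i$. For $x$ near $\xi(a)$ and small $\varepsilon\in\mathbb R^m_+$, define
$$\bar w_k(\varepsilon)=\sum_{i:\ \tau_i=t_k}\varepsilon_iw_i,\qquad x_0=x+\bar w_0(\varepsilon),\qquad x_k=\Phi_{t_k,t_{k-1}}(x_{k-1})+\bar w_k(\varepsilon).\tag{2}$$
Put $X_W(x,\varepsilon)=x_N$. Near $(\xi(a),0)$ this map is Lipschitz and does not depend on the grid.

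**Realizable jumps.** Let $R\subseteq\mathbb R^n\times\mathbb R^n$ be a relation, which will play the role of reachability. A set $\mathcal W$ of jumps is ***realizable in*** $R$ if the following holds for each finite list $W$ of distinct members. There is a CCA map $E$, from a compact neighborhood of $(\xi(a),0)$ in $\mathbb R^n\times\mathbb R^m_+$ to $\mathbb R^n$, such that all $y\in E(x,\varepsilon)$ satisfy $(x,y)\in R$ and, uniformly in $y$,
$$y=X_W(x,\varepsilon)+o(|x-\xi(a)|+|\varepsilon|).\tag{3}$$

**Separation.** Our theorems assume the following.

**(S)** The set $S\subseteq\mathbb R^n\times\mathbb R^n$ has a limiting approximating cone $C$ at $(\xi(a),\xi(b))$ that is not a linear subspace. Some neighborhood of $(\xi(a),\xi(b))$ contains no other point of $R\cap S$.

A minimizer of an optimal control problem gives rise to (S) when the cost is adjoined to the state, as explained in [11, §VI]. The conclusions will include three conditions on a covector-valued map $\pi$:

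**(N)** $|\pi(b)|=1$.

**(T)** $\pi(b)\tilde h-\pi(a)h\ge0$ for all $(h,\tilde h)\in C$.

**(J)** $\pi(\tau)w\le0$ for all the jumps $(\tau,w)$ under consideration.

## IV. Expansions along noncrossing families

Throughout this section we fix a Lipschitz flow along $\xi$, a finite list $W$, and a grid as in (2). We also fix

- a finite noncrossing family $\mathcal I$ of intervals with endpoints in the grid;
- a secant container $\Theta_k$ on each $[t_{k-1},t_k]$;
- a secant container $\Lambda_I$ on each $I\in\mathcal I$, except that a pointed container suffices if $I$ is a maximal member of $\mathcal I$.

Put $\mathbf K=\prod_k\Theta_k\times\prod_I\Lambda_I$ and $\mathbf K^\delta=\prod_k\Theta_k^\delta\times\prod_I\Lambda_I^\delta$. For a tuple of matrices $\mathbf L=((L_k),(M_I))$, let $P(t_k)=L_N\cdots L_{k+1}$, with $P(b)=\mathbb I$. We introduce an artificial variable $v_I\in\mathbb R^n$ for each $I\in\mathcal I$, and define the linear map
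$$\Psi_{\mathbf L}(h,\varepsilon,v)=P(a)h+\sum_{i=1}^m\varepsilon_iP(\tau_i)w_i+\sum_{I=[s,t]\in\mathcal I}\big(P(s)-P(t)M_I\big)v_I .\tag{4}$$

The next lemma says that $X_W$, which does not depend on $v$ at all, can be linearized by the maps (4).

*Lemma 4.1:* For each $\delta>0$ there are a compact neighborhood $\Omega$ of $0$ in $\mathbb R^n\times\mathbb R^m_+\times(\mathbb R^n)^{\mathcal I}$ and continuous maps $\mathbf L^j:\Omega\to\mathbf K^\delta$ such that
$$\Psi_{\mathbf L^j(h,\varepsilon,v)}(h,\varepsilon,v)\to X_W(\xi(a)+h,\varepsilon)-\xi(b)\quad\text{uniformly on }\Omega .$$

*Proof:* After a translation at each time, we may assume $\xi=0$. Let $x_k$ be given by (2) with $x=h$.

Since $\mathcal I$ is noncrossing, the members that contain a given interval form a chain. For $I=[s,t]\in\mathcal I$, let $I'$ be the smallest member that strictly contains $I$. If there is none, the symbol $z^{I'}$ will mean $0$. Proceeding from larger intervals to smaller ones, define
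$$z^I(r)=\Phi_{r,s}\big(z^{I'}(s)-v_I\big)\qquad\text{for grid points } r\in I .$$
Thus both $z^I$ and $z^{I'}$ follow the flow on $I$. For $1\le k\le N$, let $z^{(k)}=z^I$, where $I$ is the smallest member containing $[t_{k-1},t_k]$, and let $z^{(k)}=0$ if there is no such member. Put $z^{(0)}=z^{(N+1)}=0$.

All these finitely many points depend continuously on $(h,\varepsilon,v)$ and vanish at the origin. Choose $\Omega$ so small that the flow identities hold at these points, and that the points lie in the balls given by Definition 2.1. Let $L^j_k$ and $M^j_I$ be the maps given by that definition for $\Theta_k$ and $\Lambda_I$. Define $\mathbf L^j$ by
$$L_k=L_k^j\big(x_{k-1},z^{(k)}(t_{k-1})\big),\qquad M_I=M_I^j\big(z^{I'}(s),z^I(s)\big).$$
If $I$ is maximal, the first argument of $M^j_I$ is $0$, so a pointed container is enough.

Write $\approx$ for equality up to terms that tend to $0$ uniformly on $\Omega$ as $j\to\infty$. For $I=[s,t]$ we have
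$$z^{I'}(s)-z^I(s)=v_I,\qquad z^{I'}(t)-z^I(t)\approx M_Iv_I .\tag{5}$$
At $t_{k-1}$ and $t_k$, telescoping along the chain gives
$$z^{(k)}=\sum_{I\supseteq[t_{k-1},t_k]}(z^I-z^{I'}).$$
In the difference $z^{(k)}(t_k)-z^{(k+1)}(t_k)$, the terms with $t_k$ interior to $I$ cancel. Hence, by (5),
$$z^{(k)}(t_k)-z^{(k+1)}(t_k)\approx\zeta_k:=\sum_{I\text{ begins at }t_k}v_I-\sum_{I\text{ ends at }t_k}M_Iv_I$$
for $0\le k\le N$.

Let $d_k=x_k-z^{(k+1)}(t_k)$. Then $d_0=h+\bar w_0(\varepsilon)+\zeta_0$. For $k\ge1$,
$$\begin{aligned}d_k&=\Phi_{t_k,t_{k-1}}(x_{k-1})-\Phi_{t_k,t_{k-1}}\big(z^{(k)}(t_{k-1})\big)+\bar w_k(\varepsilon)+z^{(k)}(t_k)-z^{(k+1)}(t_k)\\&\approx L_kd_{k-1}+\bar w_k(\varepsilon)+\zeta_k .\end{aligned}$$
The $L_k$ are uniformly bounded, so solving this recursion gives $d_N\approx\Psi_{\mathbf L^j}(h,\varepsilon,v)$. Finally, $d_N=x_N$. ■

*Proposition 4.2:* Assume (S), and assume that the jumps of $W$ are realizable in $R$. Then there are covectors $\pi(t_0),\dots,\pi(t_N)$ that satisfy (N), (T), (J), and
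$$\pi(t_{k-1})\in\pi(t_k)\Theta_k\quad(1\le k\le N),\qquad \pi(s)\in\pi(t)\Lambda_I\quad(I=[s,t]\in\mathcal I).\tag{6}$$

*Proof:* Again take $\xi=0$. Let $C_\infty$ be the increasing union of Boltyanskii cones whose closure is $C$. Since $C$ is not a subspace, there is a linear functional $\mu$ that is nonnegative on $C$ and not identically zero there. Pick $c_0\in C_\infty$ with $\mu(c_0)=1$.

The tuples satisfying (N), (J) and (6) form a compact set. It therefore suffices to obtain (T) on each cone $C'$ generated by $c_0$ and finitely many other members of $C_\infty$. Such a cone is closed, and there is a continuous map $\chi=(\chi_a,\chi_b)$ from a neighborhood of $0$ in $C'$ into $S$ with $\chi(c)=c+o(|c|)$.

Let $Q=C'\times\mathbb R^m_+\times(\mathbb R^n)^{\mathcal I}$. For $q=(c,\varepsilon,v)\in Q$, with $c=(h,\tilde h)$, put
$$A_{\mathbf L}q=\Psi_{\mathbf L}(h,\varepsilon,v)-\tilde h .$$
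Suppose that $\bar\pi A_{\mathbf L}\le0$ on $Q$ for some $\mathbf L\in\mathbf K$ and some unit covector $\bar\pi$. Then $\pi(t)=\bar\pi P(t)$ has all the desired properties. In particular, $\pi(s)=\pi(t)M_I$ because $v_I$ ranges over a linear space. We assume that no such pair exists, and contradict (S).

Under this assumption the continuous function
$$(\mathbf L,\bar\pi)\mapsto\max\{\bar\pi A_{\mathbf L}q:q\in Q,\ |q|\le1\}$$
is positive for $\mathbf L\in\mathbf K$ and $|\bar\pi|=1$. By compactness, there are $\delta,\kappa>0$ such that it is at least $1/\kappa$ for $\mathbf L\in\mathbf K^\delta$ and $|\bar\pi|=1$. For such $\mathbf L$, the compact convex set $A_{\mathbf L}\{q\in Q:|q|\le1\}$ contains the ball of radius $1/\kappa$ about $0$. So every $y\in\mathbb R^n$ equals $A_{\mathbf L}q$ for some $q\in Q$ with $|q|\le\kappa|y|$.

Apply this to $y-rA_{\mathbf L}(c_0,0,0)$, and add $r(c_0,0,0)$ to the solution. We obtain a constant $\kappa'$ such that
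$$Z_r(\mathbf L,y)=\{q\in Q:\ A_{\mathbf L}q=y,\ \mu(c)\ge r,\ |q|\le\kappa'r\}$$
is nonempty whenever $r>0$, $\mathbf L\in\mathbf K^\delta$ and $|y|\le r$. The map $Z_r$ has convex values and a closed graph.

Let $Q_r=\{q\in Q:|q|\le\kappa'r\}$. Take $E$ as in (3), approximations $E_j$ as in $(*)$, and $\mathbf L^j$ as in Lemma 4.1. For small $r$, define continuous maps on $Q_r$ by
$$\rho_j(q)=E_j(\chi_a(c),\varepsilon)-\chi_b(c)-A_{\mathbf L^j(h,\varepsilon,v)}q .$$
Then
$$\begin{aligned}\rho_j(q)={}&\big[E_j(\chi_a(c),\varepsilon)-X_W(\chi_a(c),\varepsilon)\big]+\big[X_W(\chi_a(c),\varepsilon)-X_W(h,\varepsilon)\big]\\&+\big[\tilde h-\chi_b(c)\big]+\big[X_W(h,\varepsilon)-\Psi_{\mathbf L^j}(h,\varepsilon,v)\big].\end{aligned}$$
By $(*)$ and (3), the upper limit as $j\to\infty$ of the maximum norm of the first bracket is $o(r)$. The second and third brackets are $o(r)$. The fourth tends uniformly to $0$ as $j\to\infty$. Hence, for each small $r$, we have $|\rho_j|\le r$ on $Q_r$ for all large $j$.

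Kakutani's theorem now gives a fixed point $q_j=(c_j,\varepsilon_j,v_j)\in Q_r$ of the map $q\mapsto Z_r(\mathbf L^j(h,\varepsilon,v),-\rho_j(q))$. It satisfies
$$E_j(\chi_a(c_j),\varepsilon_j)=\chi_b(c_j),\qquad \mu(c_j)\ge r .$$
Passing to a subsequence and using $(*)$, we find $c\in C'$ with $\chi(c)\in R\cap S$ and $r/\|\mu\|\le|c|\le\kappa'r$. For small $r$ these points $\chi(c)$ are nonzero, and they tend to $0$ with $r$. This contradicts (S). ■

## V. A nonsmooth maximum principle

A family $\mathcal I$ of intervals with endpoints in $\mathbf T$ is ***anchored*** if each $t\in\mathbf T\setminus\{b\}$ is joined to $b$ by a finite chain $t=s_0<\dots<s_p=b$ with all $[s_{i-1},s_i]\in\mathcal I$.

*Theorem 5.1:* Let $\Phi$ be a Lipschitz flow along $\xi$, let $\mathcal W$ be realizable in $R$, and assume (S). Let $\mathcal I$ be an anchored noncrossing family. For each $I\in\mathcal I$, let $\Lambda_I$ be any secant container on $I$. Then there is a map $\pi:\mathbf T\to\mathbb R_n$ that satisfies (N), (T), (J), and
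$$\pi(s)\in\pi(t)\Lambda_{[s,t]}\qquad\text{for all }[s,t]\in\mathcal I .$$

*Proof:* Fix a chain for each $t<b$. Let $\beta(t)$ be the product, over its intervals $I$, of the numbers $\max\{\|M\|:M\in\Lambda_I\}$, and let $\beta(b)=1$. The maps $\pi$ with $|\pi(t)|\le\beta(t)$ for all $t$ form a compact space in the product topology. Each required condition defines a closed subset, so it suffices to satisfy finitely many of them.

Let $\mathbf T_0$ consist of $a$, $b$ and the times occurring in these conditions. Apply Proposition 4.2 to the jumps and intervals that occur, together with the intervals of the chains of the points of $\mathbf T_0$. Use a grid containing all the times involved, and take Clarke Jacobians for the $\Theta_k$. The resulting $\pi$ satisfies $|\pi(t)|\le\beta(t)$ on $\mathbf T_0$. Set it equal to $0$ outside $\mathbf T_0$. ■

No relation between the different sets $\Lambda_I$ is assumed.

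## VI. Classical and high-order conditions

We now consider a control system $\dot x=f(x,u,t)$, with $x\in\mathbb R^n$, $t\in[a,b]$, and $u$ in a separable metric space $U$. Let $\xi$ be a trajectory for a measurable control $\eta_*$, and put $f_*(x,t)=f(x,\eta_*(t),t)$. Let $R$ be the set of endpoint pairs of the trajectories, for measurable controls, that stay in a fixed tube about $\xi$. We use the following hypotheses.

**(H1)** The map $f$ is continuous in $(x,u)$ and measurable in $t$. Each of the vector fields $f_*$ and $f(\cdot,u,\cdot)$ is bounded by an integrable function of $t$.

**(H2)** For $s\le t$, each point near $\xi(s)$ is the initial value of exactly one solution of $\dot x=f_*(x,\cdot)$ on $[s,t]$. The resulting map $\Phi_{t,s}$ is Lipschitz near $\xi(s)$.

**(L)** There is an integrable function $\ell$ such that $|f_*(x,t)-f_*(y,t)|\le\ell(t)|x-y|$.

Given (H1), condition (L) implies (H2). Only a tube about $\xi$ matters, so the global bounds can be arranged by a cutoff, which we omit in the examples.

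A ***multiplier*** is a map $\pi:[a,b]\to\mathbb R_n$ that satisfies (N), (T), and

**(M)** $\pi(t)f_*(\xi(t),t)=\max_{u\in U}\pi(t)f(\xi(t),u,t)$ for almost every $t$.

**The Goh condition.** Suppose that $U=[-1,1]^\nu$, and that on each of finitely many open time intervals $f$ has the form $f_0(x)+\sum_iu_if_i(x)$. The $f_i$ are bounded vector fields of class $C^2$, which may depend on the interval. As in [11], we consider the condition

**(G)** $\pi(t)[f_i,f_{i'}](\xi(t))=0$ at every Lebesgue point $t$ of $\eta_*$ in these intervals at which $|\eta_{*,i}(t)|<1$ and $|\eta_{*,i'}(t)|<1$.

If no such intervals are given, (G) is vacuous.

The next two lemmas adapt standard constructions (cf. [9], [14]) to our definitions.

*Lemma 6.1:* Assume (H1) and (H2). There is a set $\mathcal W$ of jumps, realizable in $R$, such that (J) implies (M). For continuous $\pi$, (J) also implies (G).

*Proof: Needle jumps.* Let $U_0$ be a countable dense subset of $U$. Let $F$ be any of the vector fields $f_*$ and $f(\cdot,u,\cdot)$, $u\in U_0$. The integrable functions
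$$s\mapsto\sup_{|x-\xi(s)|\le1/l}|F(x,s)-F(\xi(s),s)|,\qquad l\in\mathbb N,$$
tend pointwise to $0$ as $l\to\infty$. Let $T_1\subseteq\,]a,b[$ be the set of common Lebesgue points of all these functions and of the functions $F(\xi(\cdot),\cdot)$. It has full measure, and for $t\in T_1$,
$$\int_{t-\sigma}^t\ \sup_{|x-\xi(s)|\le\rho}|F(x,s)-F(\xi(t),t)|\,ds=o(\sigma)\quad\text{as }(\sigma,\rho)\to0 .\tag{7}$$

The needle jumps are the pairs $(t,f(\xi(t),u,t)-f_*(\xi(t),t))$ with $t\in T_1$ and $u\in U_0$. To implement several of them at one time $t$, we use the corresponding constant controls on consecutive intervals of lengths $\varepsilon_i$, the last of which ends at $t$.

*Goh jumps.* Let $t$ and $i\ne i'$ be as in (G). For some $\rho>0$, $t$ is a density point of the set $O$ where $|\eta_{*,i}|$ and $|\eta_{*,i'}|$ are at most $1-\rho$. Define a loop $\gamma:[0,1]\to\mathbb R^\nu$ whose only nonzero components are
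$$\gamma_i(\theta)=\lambda\sin2\pi\theta,\qquad \gamma_{i'}(\theta)=\pm\lambda(\cos2\pi\theta-\cos4\pi\theta),$$
where $\lambda>0$ is so small that $|\dot\gamma|\le\rho$. The loop vanishes at both ends and has mean zero. The number $c_\gamma=\int_0^1\gamma_i\dot\gamma_{i'}$ is nonzero and can have either sign. The Goh jump is $(t,c_\gamma[f_i,f_{i'}](\xi(t)))$.

To implement it, let $\sigma=\sqrt\varepsilon$ and $\phi(s)=\operatorname{meas}(O\cap[t-\sigma,s])$, and put
$$\Gamma(s)=\phi(t)\,\gamma\big(\phi(s)/\phi(t)\big).$$
On $[t-\sigma,t]$ use the control $\eta_*+\dot\Gamma$, which takes values in $U$.

Write $u_0=1$ and $\Gamma_0=0$. A trajectory for a control $u$ that starts at a point $y$ near $\xi(t)$ at time $t-\sigma$ ends at
$$y+\sum_lf_l(y)\int_{t-\sigma}^tu_l+\sum_{l,l'}Df_{l'}(y)f_l(y)\int_{t-\sigma}^t\Big(\int_{t-\sigma}^su_l\Big)u_{l'}(s)\,ds+O(\sigma^3).$$
Replacing $\eta_*$ by $\eta_*+\dot\Gamma$ leaves the single integrals unchanged. By integration by parts, it changes the double integrals by
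$$\int\Gamma_l\eta_{*,l'}-\int\eta_{*,l}\Gamma_{l'}+\int\Gamma_l\dot\Gamma_{l'} .$$
The first two terms are $o(\sigma^2)$, because $t$ is a Lebesgue point, $\Gamma=O(\sigma)$, and $\int\Gamma=o(\sigma^2)$. The third term is $\phi(t)^2c_\gamma$ for $(l,l')=(i,i')$, its negative for $(i',i)$, and zero otherwise. So the endpoint changes by $\varepsilon c_\gamma[f_i,f_{i'}](y)+o(\varepsilon)$.

Each time allowed in (G) is a density point of the set of such times. For each interval, each pair $(i,i')$ and each sign, we can therefore choose a countable dense subset of these times, with all the chosen subsets pairwise disjoint. Let $\mathcal W$ consist of the corresponding Goh jumps, and of the needle jumps at the times of $T_1$ that were not chosen. Then (J) gives (M) by continuity in $u$, and gives (G) if $\pi$ is continuous.

*Realizability.* Take a finite list $W$, whose distinct times are $t_1<\dots<t_{N-1}$, and put $t_0=a$, $t_N=b$. For small $\varepsilon$, the constructions above give a control $\eta_\varepsilon$ that equals $\eta_*$ outside disjoint intervals $[t_k-\sigma_k,t_k]$. The vector fields $F_\varepsilon(x,t)=f(x,\eta_\varepsilon(t),t)$ have a common integrable bound, and
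$$\int_a^b\sup_x|F_{\varepsilon'}(x,t)-F_\varepsilon(x,t)|\,dt\to0\quad\text{as }\varepsilon'\to\varepsilon .$$

Let $E(x,\varepsilon)$ be the set of endpoints of the trajectories of $F_\varepsilon$ that start at $x$. Let $E_j(x,\varepsilon)$ be the endpoint for the mollification of $F_\varepsilon$ in the state variable at scale $1/j$. By Gronwall's inequality, $E_j$ is single-valued and continuous.

Consider a sequence of trajectories, either exact or mollified with $j\to\infty$, whose data converge to $(x,\varepsilon)$. By Ascoli's theorem and dominated convergence, a subsequence converges uniformly to a trajectory of $F_\varepsilon$ from $x$. Hence $E$ is CCA on a compact neighborhood of $(\xi(a),0)$. By the uniqueness in (H2), all its trajectories tend uniformly to $\xi$ as $(x,\varepsilon)\to(\xi(a),0)$. In particular, they stay in the tube.

Let $x(\cdot)$ be such a trajectory. Continue its restriction to $[t_{k-1},t_k-\sigma_k]$ up to time $t_k$ as a trajectory of $f_*$. By (H2), the continuation ends at $\Phi_{t_k,t_{k-1}}(x(t_{k-1}))$. By (7), or by the computation for Goh jumps,
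$$x(t_k)=\Phi_{t_k,t_{k-1}}(x(t_{k-1}))+\bar w_k(\varepsilon)+o(|\varepsilon|)$$
as $(x,\varepsilon)\to(\xi(a),0)$. Since the finitely many flow maps involved are Lipschitz, (3) follows by induction on $k$. ■

Under (L), let $V_{t,s}$ be the set of matrices $Y(t)$ such that $\dot Y=A(r)Y$ and $Y(s)=\mathbb I$, for some measurable selection $A(r)\in\partial_xf_*(\xi(r),r)$. Let $\mathcal P$ be the set of absolutely continuous maps $\pi$ that satisfy (N) and Clarke's adjoint inclusion
$$-\dot\pi(t)\in\pi(t)\,\partial_xf_*(\xi(t),t)\quad\text{a.e.}\tag{8}$$

*Lemma 6.2:* Assume (H1) and (L). Then $\mathcal P$ is compact in the uniform topology, and $V_{t,s}$ is a secant container on $[s,t]$.

*Proof:* Let $\mathcal A_\rho(r)$ be the closed convex hull of the Jacobians of $f_*(\cdot,r)$ in the open ball of radius $\rho$ about $\xi(r)$. These sets are bounded by $\ell(r)$, and they decrease to $\partial_xf_*(\xi(r),r)$ as $\rho\downarrow0$.

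Let $A_i$ be measurable selections of $\mathcal A_{\rho_i}$, with $\rho_i\to0$. A subsequence converges weakly in $L^1$. By Mazur's lemma the limit is a selection of $\partial_xf_*(\xi(\cdot),\cdot)$, and the transition matrices converge uniformly. This proves that $\mathcal P$ and $V_{t,s}$ are compact. It also shows that for each $\delta$ there is a $\rho$ such that all transition matrices from $s$ to $t$ of selections of $\mathcal A_\rho$ lie in $V_{t,s}^\delta$.

Let $f^j$ be the mollification of $f_*$ at scale $1/j$. Its flow converges uniformly to that of $f_*$. Take $x,z$ in the closed ball of radius $\frac12\rho e^{-\int\ell}$ about $\xi(s)$. For all large $j$, the trajectories $x^j,z^j$ of $f^j$ that start at these points stay within $\rho-2/j$ of $\xi$. Their difference solves the linear equation with matrix
$$A(r)=\int_0^1D_xf^j\big(z^j(r)+\theta(x^j(r)-z^j(r)),r\big)\,d\theta\in\mathcal A_\rho(r).$$
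Its transition matrix $L^j(x,z)$ is continuous in $(x,z)$ and satisfies Definition 2.1. These selections, with $\rho\to0$, also show that $V_{t,s}$ is nonempty. ■

*Theorem 6.3:* Assume (H1), (L) and (S).

(a) For every noncrossing family $\mathcal I$ of subintervals of $[a,b]$, there is an absolutely continuous multiplier that satisfies (8), (G), and the inclusion (1) for all $[s,t]\in\mathcal I$.

(b) For every GDQ $g$ of the flow on $[a,b]$, there is an absolutely continuous multiplier that satisfies (8), (G), and $\pi(s)\in\pi(t)g_{t,s}$ for all $s\le t$.

*Proof:* Take $\mathcal W$ from Lemma 6.1. Condition (T), each inequality in (J), and each integrated inclusion define closed subsets of $\mathcal P$. So it suffices to satisfy finitely many of these conditions. Choose a grid containing the times involved, and apply Proposition 4.2 with $\Theta_k=V_{t_k,t_{k-1}}$.

For (a), use the finitely many intervals involved, with their Clarke Jacobians as containers.

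For (b), use the intervals $[t_{k-1},t_k]$, with the containers $g_{t_k,t_{k-1}}$. These intervals are all maximal, so Lemma 2.2 allows this choice. The composition law then gives the inclusion for all pairs of grid points.

In both cases $\pi(t_{k-1})=\pi(t_k)Y(t_k)$ for some $Y$ as in the definition of $V_{t_k,t_{k-1}}$. The formula $\pi(r)=\pi(t_k)Y(t_k)Y(r)^{-1}$ on $[t_{k-1},t_k]$ extends $\pi$ to a member of $\mathcal P$. ■

Part (b) shows that, under (L), the discontinuous adjoint vectors permitted in [11] are not needed for (T), (M) and (G), whichever GDQ is chosen. We now drop (L).

*Theorem 6.4:* Assume (H1), (H2) and (S).

(a) There is a multiplier such that $\pi(t)\in\pi(b)\,\partial\Phi_{b,t}(\xi(t))$ for all $t$.

(b) Let $\omega:[0,\infty[\,\to[0,\infty[$ be continuous, nondecreasing and concave, and let it vanish exactly at $0$. Suppose that
$$\|M-\mathbb I\|\le\omega(t-s)\qquad\text{for all } s<t \text{ and } M\in\partial\Phi_{t,s}(\xi(s)).$$
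Then there is a nowhere vanishing multiplier that satisfies (G) and
$$|\pi(t)-\pi(s)|\le24\,e^{4\omega(b-a)}\,\omega(|t-s|).\tag{9}$$
It satisfies (1) on every interval of a nested sequence of partitions of $[a,b]$ whose mesh tends to $0$.

*Proof:* For (a), apply Theorem 5.1 and Lemma 6.1 to the family of intervals $[t,b]$.

For (b), let $l_0=b-a$. Let $l_{k+1}$ be the first of the numbers $l_k/2,\ l_k/4,\dots$ at which $\omega\le\omega(l_k)/2$. Write $\omega_k=\omega(l_k)$. By concavity,
$$\omega_k/4\le\omega_{k+1}\le\omega_k/2 .$$
Let $D_k$ be the set of division points of $[a,b]$ into intervals of length $l_k$, which we call $k$-blocks. For $t<b$, let $r_k(t)$ be the first point of $D_k$ greater than $t$.

Let $\mathcal C_k$ consist of the intervals $[t,r_k(t)]$ with $t\in D_{k+1}\setminus\{b\}$. It contains all the $k$-blocks. Fix $m$, and let $\mathcal I_m$ consist of $\mathcal C_0,\dots,\mathcal C_{m-1}$ and, as generation $m$, of all the intervals $[t,r_m(t)]$ with $t\in[a,b[$.

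Two intervals of the same generation either have the same right endpoint or lie in different blocks. An interval of generation $k<m$ is a union of $(k+1)$-blocks, while every interval of a later generation lies in a single $(k+1)$-block. Hence $\mathcal I_m$ is noncrossing.

Let $t$ belong to a $k$-block with right endpoint $d$, where $k\le m$. Apply $r_m,r_{m-1},\dots,r_k$ in turn, stopping when $d$ is reached. This joins $t$ to $d$ by a chain with at most one interval from each of these generations. The case $k=0$ shows that $\mathcal I_m$ is anchored.

Theorem 5.1, with Clarke Jacobians and the jumps of Lemma 6.1, now gives a map $\pi^m$. Along the chain we have $\pi^m(t)=\pi^m(d)M$, where
$$\|M-\mathbb I\|\le\prod_{j\ge k}(1+\omega_j)-1\le e^{2\omega_k}-1 .$$
Put $K=e^{2\omega_0}$. Taking $k=0$ gives $|\pi^m|\le K$, and then
$$|\pi^m(t)-\pi^m(d)|\le2K\omega_k|\pi^m(d)|\le2K^2\omega_k .\tag{10}$$

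Let $\pi$ be a cluster point of the sequence $\pi^m$ in the product topology. It satisfies (N), (T), (J), the inclusion (1) on every $\mathcal C_k$, and (10) for every $k$.

If $l_{k+1}<t-s\le l_k$, then $s$ and $t$ lie in the same or in adjacent $k$-blocks. At most three applications of (10) give
$$|\pi(t)-\pi(s)|\le6K^2\omega_k\le24K^2\omega(t-s),$$
which is (9). Lemma 6.1 now gives (M) and (G). Finally, if $2K\omega_k\le1/2$, then $|\pi(t)|\ge|\pi(d)|/2$ on every $k$-block. Going backward from $b$, we see that $\pi$ never vanishes. ■

## VII. Crossing intervals, and two examples

*Theorem 7.1:* For a family $\mathcal I$ of subintervals of $[a,b]$, the following are equivalent.

(i) The family $\mathcal I$ is noncrossing.

(ii) Every system satisfying (H1), (L) and (S) has an absolutely continuous multiplier that satisfies (8), and satisfies (1) for all $[s,t]\in\mathcal I$.

(iii) The same is true of every such system with $n=3$ and $U=[0,1]$.

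*Proof:* Theorem 6.3 shows that (i) implies (ii), and (ii) contains (iii). Suppose that $[t_1,t_3]$ and $[t_2,t_4]$ belong to $\mathcal I$, with $t_1<t_2<t_3<t_4$. We show that (iii) fails.

Choose disjoint closed intervals $J_i$ that are neighborhoods of the $t_i$ in $[a,b]$, with $a\in J_1$ and $b\in J_4$. Let $\alpha$ be a smooth function equal to $0$ on $J_1\cup J_3$ and to $1$ on $J_2\cup J_4$. Let $\beta_i\ge0$ be smooth functions of integral $1$, supported in $J_i$. Consider
$$(\dot x,\dot z,\dot y)=(0,0,\dot\alpha(t)|x|)+u\sum_i\beta_i(t)w_i,\qquad u\in[0,1],\tag{11}$$
where
$$w_1=(1,1,-\tfrac12),\qquad w_2=w_3=(-1,0,0),\qquad w_4=(1,-1,0).$$
Take $\eta_*=0$, $\xi=0$, and $S=C=\{0\}\times\{(0,0,y):y\le0\}$.

Write $\lambda_i=\int\beta_iu\ge0$. A trajectory from the origin ends at
$$x=\lambda_1-\lambda_2-\lambda_3+\lambda_4,\qquad z=\lambda_1-\lambda_4,$$
$$y=\tfrac12\lambda_1-|\lambda_1-\lambda_2|+|\lambda_1-\lambda_2-\lambda_3| .$$
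If $x=z=0$, then $\lambda_2+\lambda_3=2\lambda_1$. Therefore $|\lambda_1-\lambda_2|\le\lambda_1$ and $y\ge\lambda_1/2$. If also $y\le0$, all the $\lambda_i$ vanish. So (S) holds. In fact, $\xi$ is the unique minimizer of $y(b)$ among trajectories from the origin with $x(b)=z(b)=0$.

Let $\pi=(p,q,r)$ satisfy (T), (M) and (8). Then $q$ and $r$ are constant, and $p$ has a constant value $p_i$ on $J_i$. Condition (T) gives $r\le0$, and (M) gives
$$p_1+q-\tfrac12r\le0,\qquad-p_2\le0,\qquad-p_3\le0,\qquad p_4-q\le0 .\tag{12}$$
The reference flow is
$$\Phi_{t,s}(x,z,y)=\big(x,\ z,\ y+(\alpha(t)-\alpha(s))|x|\big).$$
Thus $\Phi_{t_3,t_1}$ and $\Phi_{t_4,t_2}$ are the identity, and (1) forces $p_1=p_3$ and $p_2=p_4$. Adding the inequalities (12) yields $r\ge0$. Hence $r=0$ and all four are equalities. It follows that $\pi(b)=0$, contrary to (N). ■

In this example, (1) for *all* pairs $s<t$ would by itself make $q,r$ constant and $p$ constant on each $J_i$. So (1) cannot be required for all pairs even if (8) and continuity are given up.

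**A trajectory that every GDQ of the flow accepts.** Consider (11) with three successive disjoint intervals $J_1\ni a$, $J_2$, $J_3\ni b$. Let $\alpha$ equal $0,1,0$ on them and be monotone in between. Take
$$w_1=(1,1,-1),\quad w_2=(0,-1,0),\quad w_3=0,\qquad S=C=\{0\}\times\{(x,0,y):x\in\mathbb R,\ y\le0\}.$$
The trajectory $\xi=0$ does not minimize $y(b)$ subject to $z(b)=0$, since $\lambda_1=\lambda_2>0$ gives $y(b)=-\lambda_1$.

Theorem 6.3(a) detects this with the single interval $[a,b]$. Indeed, (T) gives $p(b)=0$ and $r\le0$, and (1) gives $p_1=0$. Then (M) says that $q-r\le0$ and $q\ge0$, so $\pi(b)=0$.

On the other hand, *for every GDQ $g$ of the flow on $[a,b]$ there is a multiplier satisfying both (8) and the integrated inclusion for $g$.* To see this, replace $\dot\alpha$ by $|\dot\alpha|$. In the new system $y(b)=\lambda_1$, so (S) holds.

Fix $c\in J_2$. The flow maps between times in $[a,c]$ are unchanged. Each flow map $F$ between times in $[c,b]$ is replaced by $X\mapsto-F(-X)$, which has the same GDQs at $0$. The product of GDQs of two continuous maps is a GDQ of their composite [11, Theorem 2.4]. Hence the composition law makes $g$ a GDQ of the new flow as well. Conditions (T), (M) and (8) are the same for the two systems, so Theorem 6.3(b), applied to the new one, gives the claimed multiplier.

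**A Lipschitz flow with no GDQ.** Let $\alpha:\mathbb R\to\mathbb R$ be a bounded $\frac12$-Hölder function of unbounded variation on every interval, such as a Weierstrass function. Let $\alpha_r$ be its mollification at scale $r$. Then $\alpha_r-\alpha=O(r^{1/2})$, and both $\partial_t\alpha_r$ and $\partial_r\alpha_r$ are $O(r^{-1/2})$. Put $\psi(x,t)=|x|\alpha_{|x|}(t)$, with $\psi(0,t)=0$. Then
$$\partial_t\psi=O(|x|^{1/2}),\qquad\partial_x\psi=\operatorname{sgn}(x)\,\alpha(t)+O(|x|^{1/2})\quad(x\neq0).$$

The planar vector field $f_*=(0,\partial_t\psi(x,t))$ is continuous. Its flow maps are
$$\Phi_{t,s}(x,y)=(x,\ y+\psi(x,t)-\psi(x,s)),$$
and
$$\partial\Phi_{t,s}(0)=\Big\{\begin{pmatrix}1&0\\c&1\end{pmatrix}:|c|\le|\alpha(t)-\alpha(s)|\Big\}.$$
So Theorem 6.4(b) gives a $\frac12$-Hölder multiplier along $\xi=0$ for any system with this reference vector field that satisfies (H1) and (S).

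Suppose that the flow had a GDQ $g$ on some interval. Fix $s<t$ in that interval and $\theta\in\mathbb R$. Approaching $0$ along the two rays spanned by $\pm(1,\theta)$, we find by compactness that $g_{t,s}$ contains matrices sending $(1,\theta)$ to each of the vectors $(1,\theta\pm(\alpha(t)-\alpha(s)))$. By the composition law, for every partition $\{s_i\}$ of $[s,t]$, some member of $g_{t,s}$ sends $(1,0)$ to
$$\Big(1,\ \sum_i|\alpha(s_i)-\alpha(s_{i-1})|\Big).$$
These vectors are unbounded, which contradicts the compactness of $g_{t,s}$.

## VIII. Concluding remarks

The multiplier of Theorem 6.3(a) depends on the noncrossing family, and Theorem 7.1 shows that this dependence cannot be removed. Each family therefore gives a separate test of optimality. The counterexample has three state variables, one of which is the cost. We do not know whether crossing intervals are an obstruction in dimension two.

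Our transversality condition uses approximating cones, as in [11]. For arbitrary closed endpoint sets, the results are therefore not comparable with the versions of the maximum principle that use limiting normal cones [13]. We do not know whether Theorem 6.3(a) holds with those cones. The usual proofs pass through nearby controls, whose flows need not preserve the cancellations present in the reference flow. For some non-Lipschitz versions of the maximum principle, such a change of cone is known to be impossible [12].
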